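# Global linear convergence of a randomized Levenberg–Marquardt method when spurious minimizers are stably absent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Levenberg–Marquardt method for a system $F(x)=0$ whose second derivative is bounded and Lipschitz continuous. The regularization parameter is a fixed, sufficiently large multiple of the residual norm, and the right-hand side of the linear subproblem is randomly perturbed. Fix a level set of $\|F\|$. Let $\eta$ be the relative size of the smallest change of $F$ that creates a spurious local minimizer in this set, where changes vanish to first order at the solutions and are measured by their second derivative. We prove that if $\eta>0$, then from any point with residual at most half that level, the method reaches residual $\varepsilon$ in an expected $\mathcal O(\eta^{-4}\log(\|F(x_0)\|/\varepsilon))$ iterations, up to logarithmic factors that do not involve $\varepsilon$. No rank condition, Lipschitzian error bound or bound on the Jacobian is assumed. Conversely, for small random perturbations some points of the level set require a number of iterations that grows as a power of $1/\eta$. As an application, the method recovers a low-rank positive semidefinite matrix from noiseless measurements with restricted isometry constant below the sharp threshold $1/2$. It does so from any starting point, also with an overestimated rank, at a linear rate independent of the condition number.

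**Keywords** Nonlinear least-squares problems · Levenberg–Marquardt method · Singular solutions · Global linear convergence · Distance to ill-posedness · Low-rank recovery

**Mathematics Subject Classification** 90C30 · 65K05 · 65H10

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, and consider the system $F(x)=0$, its solution set $X^*$, and the associated problem

$$\min_{x\in\mathbb R^n}\|F(x)\|^2 .$$

The method of Levenberg [15] and Marquardt [16] (LM) linearizes $F$ and penalizes the step with a parameter $\mu$. For $L$-Lipschitz Jacobians, Karas, Santos and Svaiter [14] found algebraic rules for $\mu$ under which the full step is always acceptable. The simplest is $\mu=\frac{2+\sqrt5}{4}L\|F(x)\|$. Their convergence theory has the two parts that are customary for this method: accumulation points are stationary, and convergence is quadratic near solutions that satisfy the local error bound of [7,23]. This leaves open when the method actually solves the system from a remote starting point, and how long it takes when the solutions are singular.

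The global complexity bounds of [17,21] concern stationarity. Nesterov [18] bounded the work needed to reach a solution when the Jacobian is uniformly surjective, and lower bounds for methods of Gauss–Newton type are given in [24]. For singular solutions there are local results under Hölderian error bounds or Łojasiewicz inequalities [2], and from starlike sets of starting points [10]. Related methods converge locally at linear or nearly linear rates for overparameterized problems [5] and under fourth-order growth [4].

The closest global results concern low-rank factorizations. Zhang, Fattahi and Zhang [25] showed that a preconditioner damped in proportion to the error gives a local linear rate independent of the condition number. They reach the local region with a separate perturbed method, whose bound depends on the smallest nonzero eigenvalue of the solution and on the size of the iterates. Xu, Shen, Chi and Ma [22] obtain a polylogarithmic dependence on the condition number. They need a small random initialization and a restricted isometry constant that is polynomially small in the condition number and the rank.

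A local descent method can be trapped by a *spurious minimizer*, that is, a local minimizer of $\|F\|$ with nonzero residual. We show that the only obstruction to global linear convergence of a randomized version of the rule of [14] is a spurious minimizer of the given system or of an arbitrarily close one. More precisely, assume that $F''$ is bounded and Lipschitz continuous, fix a level $\bar\rho$, and take $\mu=\gamma\|F(x)\|$ with $\gamma$ as in (2) below. Let $\eta\in[0,1]$ be the relative distance from $F$ to the systems that have a spurious minimizer below this level (Definition 5.1), and let $\sigma\in(0,1]$ be the amplitude of the random perturbations. If $\eta>0$ and $\|F(x_0)\|\le\bar\rho/2$, the expected number of iterations to reach residual $\varepsilon$ is at most

$$C\,\eta^{-4}\log^4\!\Big(\frac{m+n}{\eta\sigma}\Big)\Big\lceil\log_2\frac{\|F(x_0)\|}{\varepsilon}\Big\rceil ,\tag{1}$$

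where $C$ is an absolute constant. Conversely, from some point below the level $\bar\rho$, halving the residual takes at least $C^{-1}\min\{\eta^{-1/6},\sigma^{-1/2}\}$ iterations. We also prove that $\eta>0$ is equivalent to a square-root error bound for the level sets. For quadratic systems one may take $\bar\rho=\infty$. The algorithm uses only $F$ and its Jacobian, and it does not know $\eta$.

For low-rank recovery we prove a structured version of this principle. It turns a qualitative theorem on the absence of spurious second-order points into a rate of convergence, provided that the theorem is stable under changes of the measurement operator. Combined with Zhang's landscape theorem [26], it gives a global rate free of the condition number under the restricted isometry threshold of that theorem.

Several ideas come from earlier work. The local norm and decrement imitate those of self-concordant functions [19]. The coupling and localization argument for leaving a saddle point is due to Jin et al. [12,13]. Perturbing the right-hand side of a regularized least-squares problem is a device from sampling [3], and measuring complexity or regularity by a distance to ill-posedness follows [6,20]. What connects them here is that the rule of [14] defines a metric in which all smoothness constants are absolute, at every residual level.

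Section 2 contains the technical results, and Sect. 3 states the algorithm. Linear convergence is proved in Sect. 4 and related to the distance to spurious minimizers in Sect. 5. Low-rank recovery is treated in Sect. 6, and Sect. 7 contains final remarks.

## 2 Technical results

We assume that $F$ is of class $\mathcal C^2$ and that, for all $x,y\in\mathbb R^n$,

$$\|F''(x)\|\le L,\qquad \|F''(x)-F''(y)\|\le L_2\|x-y\|.$$

Norms are Euclidean or induced by Euclidean norms. We fix $\bar\rho\in(0,\infty]$ and $\gamma>0$ such that

$$\gamma\ge\frac{2+\sqrt5}{4}L,\qquad \gamma^3\ge L_2^2\,\bar\rho .\tag{2}$$

The second condition is void if $L_2=0$. The set

$$\Omega=\{x\mid 0<\|F(x)\|\le\bar\rho\}$$

is assumed nonempty. The letter $C$ denotes absolute constants that may change from line to line.

At a point $x$ with $\rho=\|F(x)\|>0$, write $J=JF(x)$ and

$$B=J^TJ+\gamma\rho I,\qquad H=J^TJ+\sum_iF_i(x)\nabla^2F_i(x),\qquad \|v\|_x=\frac{\sqrt{v^TBv}}{\rho}.$$

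Thus $H$ is the Hessian of $\frac12\|F\|^2$, and

$$-B\preceq H\preceq B,\qquad \|Jv\|\le\rho\|v\|_x,\qquad \|v\|\le\sqrt{\rho/\gamma}\,\|v\|_x.\tag{3}$$

The LM step is $s=-B^{-1}J^TF(x)$. Define the *decrement* and the *negative curvature* at $x$ by

$$\lambda(x)=\|s\|_x,\qquad \nu(x)=\min\{t\ge0\mid H+tB\succeq0\}.$$

We have $\langle F(x),Js\rangle=-\lambda(x)^2\rho^2$ and

$$\min_v\big\{\|F(x)+Jv\|^2+\gamma\rho\|v\|^2\big\}=(1-\lambda(x)^2)\rho^2 .\tag{4}$$

Both $\lambda(x)$ and $\nu(x)$ lie in $[0,1]$. For $w\in\mathbb R^{m+n}$, the perturbed step is

$$\mathbf S(x,w)=\operatorname*{argmin}_v\left\|Kv+\begin{pmatrix}F(x)\\0\end{pmatrix}-\rho w\right\|=s+\rho B^{-1}K^Tw,\qquad K=\begin{pmatrix}J\\ \sqrt{\gamma\rho}\,I\end{pmatrix}.\tag{5}$$

**Lemma 2.1** (One step) *We have $\|F(x+s)\|\le\rho\sqrt{1-\lambda(x)^2}$. Moreover, if $\|w\|\le1$, then*

$$\|\mathbf S(x,w)\|_x\le\lambda(x)+\|w\|,\qquad \|F(x+\mathbf S(x,w))\|\le\rho\exp\big(-\tfrac12\lambda(x)^2+3\|w\|\big).$$

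*Proof* By [14, Theorem 2.5], the LM step with any parameter $\mu\ge\frac{2+\sqrt5}4L\rho$ satisfies $\|F(x+s)\|^2\le\rho^2+\langle F(x),Js\rangle$. This is the first claim.

Let $v=\rho B^{-1}K^Tw$. Since $K^TK=B$, the matrix $KB^{-1}K^T$ is an orthogonal projection, so $\|v\|_x\le\|w\|$. This gives the second claim. Finally, by (3) and $L\le\gamma$,

$$\|F(x+s+v)\|\le\|F(x+s)\|+\|Jv\|+L\|s\|\|v\|+\tfrac L2\|v\|^2\le\rho\big(1-\tfrac12\lambda(x)^2+3\|w\|\big).\qquad\square$$

For the rest of this section, fix $\bar x\in\Omega$ and let $\rho,B,H,\lambda,\nu$ be evaluated at $\bar x$. Introduce the *normalized coordinates*

$$x(z)=\bar x+\rho B^{-1/2}z,\qquad G(z)=F(x(z))/\rho,\qquad \phi=\tfrac12\|G\|^2 .$$

Then $\|G(0)\|=1$, $\|\nabla\phi(0)\|=\lambda$, and $\hat H:=\nabla^2\phi(0)=B^{-1/2}HB^{-1/2}$. The spectrum of $\hat H$ lies in $[-\nu,1]$, and it contains $-\nu$ if $\nu>0$. Let $\Phi_w(z)$ be the coordinate vector of $x(z)+\mathbf S(x(z),w)$.

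**Lemma 2.2** (Normalization) *There is an absolute integer constant $C_0\ge10$ such that the following hold on the ball $\|z\|\le1/10$, for $\|w\|\le1$.*

1. *$\|G'(0)\|\le1$, $\|G''(z)\|\le1$, $\big|\|G(z)\|-1\big|\le1.1\|z\|$, and $\nabla^2\phi$ is $5$-Lipschitz.*
2. *$\|\Phi_w(z)-z\|\le2\big(\lambda(x(z))+\|w\|\big)$, and $\Phi_w(0)=-\nabla\phi(0)+Q_0w$ with $Q_0Q_0^T=I$.*
3. *If $R\le1/10$ and $\|z\|,\|z'\|,\|w\|,\lambda\le R$, then*
$$\|\Phi_w(z)-\Phi_w(z')-(I-\hat H)(z-z')\|\le C_0R\|z-z'\|.$$

*Proof* Put $D=\gamma\rho B^{-1}$. Since $G'(z)=JF(x(z))B^{-1/2}$, we have $G'(0)^TG'(0)+D=I$. Since $\|\rho B^{-1/2}\|\le\sqrt{\rho/\gamma}$, we have $\|G''\|\le L/\gamma\le1$, and $G''$ is Lipschitz with constant $L_2\rho^{1/2}\gamma^{-3/2}\le1$. Hence $\|G'\|\le1.1$ and $0.89\le\|G\|\le1.11$ on the ball. Item 1 now follows from $\nabla^2\phi=G'^TG'+\langle G,G''\rangle$.

Substitution in (5) gives

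$$\Phi_w(z)=z-W(z)^{-1}\nabla\phi(z)+Q(z)w,$$

where

$$W=G'^TG'+\|G\|D,\qquad Q=\|G\|\,W^{-1}\big(G'^T,\ \|G\|^{1/2}D^{1/2}\big).$$

Here $W(0)=I$, and $Q_0=Q(0)$ satisfies $Q_0Q_0^T=I$. On the ball, $W$ is $3.3$-Lipschitz, so $W\succeq0.67I$. Therefore $W^{-1}$ and $Q$ are bounded and Lipschitz there, with absolute constants. For every vector $h$,

$$\|\rho B^{-1/2}h\|_{x(z)}^2=\frac{h^TW(z)h}{\|G(z)\|^2}\ge\frac{\|h\|^2}4 .$$

Together with Lemma 2.1, this proves item 2.

For item 3, write

$$\begin{aligned}W(z)^{-1}\nabla\phi(z)-W(z')^{-1}\nabla\phi(z')-\hat H(z-z')={}&W(z)^{-1}\big[\nabla\phi(z)-\nabla\phi(z')-\hat H(z-z')\big]\\&+\big(W(z)^{-1}-I\big)\hat H(z-z')\\&+\big(W(z)^{-1}-W(z')^{-1}\big)\nabla\phi(z').\end{aligned}$$

As $\|\nabla\phi(z')\|\le3R$, each term has norm at most $CR\|z-z'\|$. The same is true of $(Q(z)-Q(z'))w$. □

None of these constants involves $\|JF\|$ or $\rho$. We can therefore apply the argument of [12,13] uniformly on $\Omega$. In the next two lemmas,

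$$y_0=\bar x,\qquad y_{i+1}=y_i+\mathbf S(y_i,w_i),$$

and $z_i$ is the coordinate vector of $y_i$. We put $\beta=1/(144C_0^2)$.

**Lemma 2.3** (Escape) *Let $T\ge1$ be an integer. Let $w_0,\dots,w_{T-1}$ be independent and uniformly distributed in balls centered at the origin, of radii $0<\delta_i\le1/(12C_0T^2)$. With probability at least*

$$1-\frac{\sqrt{m+n}}{\delta_0}(1+\nu)^{1-T},$$

*there is $t\le T$ such that $\sum_{i<t}\lambda(y_i)^2\ge\beta/T^3$.*

*Proof* Let $R=1/(3C_0T)$, so that $\delta_i\le R/(4T)$. The claim is immediate if $\lambda>R$ or $\nu=0$, and we exclude these cases.

Suppose that $\|z_t\|>R$ for a first index $t\le T$. By item 2 of Lemma 2.2,

$$R<2\sum_{i<t}\lambda(y_i)+R/2 .$$

The Cauchy–Schwarz inequality gives $\sum_{i<t}\lambda(y_i)^2\ge R^2/(16T)=\beta/T^3$. It remains to bound the probability of the event $\mathcal E$ that $\|z_t\|\le R$ for all $t\le T$.

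Let $e$ be a unit vector with $\hat He=-\nu e$, and let $q=Q_0^Te$. Then $\|q\|=1$ and $Q_0q=e$. Fix $w_1,\dots,w_{T-1}$, and suppose that two values of $w_0$ differing by $\tau q$ both lead to $\mathcal E$. By Lemma 2.2, the difference $d_t$ of the two trajectories satisfies

$$d_1=\tau e,\qquad d_{t+1}=(I-\hat H+E_t)d_t$$

for some matrices with $\|E_t\|\le C_0R=1/(3T)$. Expanding the product and using $\|I-\hat H\|=1+\nu$, we obtain

$$\|d_T-(1+\nu)^{T-1}\tau e\|\le\Big[\big(1+\nu+\tfrac1{3T}\big)^{T-1}-(1+\nu)^{T-1}\Big]|\tau|\le\tfrac12(1+\nu)^{T-1}|\tau| .$$

Since $\|d_T\|\le2R\le1/2$, it follows that $|\tau|\le(1+\nu)^{1-T}$.

Thus every line parallel to $q$ meets the values of $w_0$ that lead to $\mathcal E$ in a set of diameter at most $(1+\nu)^{1-T}$. The volumes $\omega_d$ of the unit balls satisfy $\omega_{d-1}/\omega_d\le\sqrt d$, so Fubini's theorem gives the stated probability. □

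**Lemma 2.4** (Stagnation) *Let $0<a\le1/10$. If $\lambda\le a^2$, $\nu\le a$ and $\|w_i\|\le a^2$ for all $i$, then $\|F(y_t)\|>\rho/2$ for all $t\le1/(5C_0a)$.*

*Proof* As long as $\|z_t\|\le a$, Lemma 2.2 with $R=a$ gives $\|z_{t+1}\|\le2a^2+(1+1.1C_0a)\|z_t\|$. By induction,

$$\|z_t\|\le2a^2t\exp(1.1C_0at)\le a$$

in the stated range. Item 1 of Lemma 2.2 completes the proof. □

## 3 The algorithm

The algorithm always takes the full step. The size of its perturbation depends only on the number of iterations since the residual was last halved.

**Algorithm 1.**

Input: $x_0\in\mathbb R^n$, $\gamma$ as in (2), and $\sigma\in(0,1]$.

1. $k\leftarrow0$, $j\leftarrow0$, $\hat\rho\leftarrow\|F(x_0)\|$
2. **while** $F(x_k)\ne0$ **do**
3. &emsp;**if** $j=0$ **then** $w_k=0$
4. &emsp;**else** draw $w_k$ uniformly from $\{w\in\mathbb R^{m+n}\mid\|w\|\le\sigma/(8j^2)\}$
5. &emsp;$x_{k+1}=x_k+\mathbf S(x_k,w_k)$
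6. &emsp;**if** $\|F(x_{k+1})\|\le\hat\rho/2$ **then** $\hat\rho\leftarrow\|F(x_{k+1})\|$, $j\leftarrow0$
7. &emsp;**else** $j\leftarrow j+1$
8. &emsp;$k\leftarrow k+1$
9. **end while**

Each draw uses fresh randomness. An iteration needs one residual, one Jacobian and one solution of the linear problem (5), whose matrix is that of the ordinary LM method with $\mu_k=\gamma\|F(x_k)\|$.

A *phase* begins whenever $j=0$ and ends when the test in Step 6 succeeds. We denote the iterates of a phase by $y_0,y_1,\dots$, so that the counter equals $j$ at $y_j$.

**Proposition 3.1** *Within a phase,*

$$\|F(y_t)\|\le2\|F(y_0)\|\exp\Big(-\tfrac12\sum_{j<t}\lambda(y_j)^2\Big).$$

*In particular, the phase has ended once this sum reaches $3$. Moreover, for all $k$,*

$$\|F(x_k)\|\le2\|F(x_0)\|,\qquad\|x_{k+1}-x_k\|\le2\sqrt{\|F(x_k)\|/\gamma}.$$

*Proof* Apply Lemma 2.1 repeatedly, noting that $3\sum_{j\ge1}1/(8j^2)=\pi^2/16<\log2$ and $2\exp(-3/2)<1/2$. The initial residuals of the phases decrease, which gives the bound on $\|F(x_k)\|$. The bound on the step follows from Lemma 2.1 and (3). □

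## 4 General convergence analysis

The rate of Algorithm 1 is governed by

$$c=\inf_{x\in\Omega}\max\big\{\sqrt{\lambda(x)},\ \nu(x)\big\}\in[0,1].\tag{6}$$

In this section we assume that $c>0$ and $0<\|F(x_0)\|\le\bar\rho/2$. By Proposition 3.1, all iterates then lie in $\Omega\cup X^*$.

**Proposition 4.1** *There are absolute constants $C_1,C_2$ such that, for every integer*

$$T\ge T_0:=\Big\lceil\frac{C_2}{c}\log\frac{m+n}{c\sigma}\Big\rceil,$$

*a phase lasts more than $C_1T^4$ iterations with probability at most $\exp(-T^3)$, conditionally on all earlier phases.*

*Proof* Let $N=12T^3/\beta$, which is an integer. Discard the first $C_0T$ iterations of the phase, and divide the following ones into $N$ windows of length $2T$. Choose $C_1$ so that $C_0T+2NT\le C_1T^4$. The radii $\delta_j=\sigma/(8j^2)$ used in the windows satisfy

$$\frac{\sigma}{8C_1^2T^8}\le\delta_j\le\frac1{12C_0T^2}.$$

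We have $(1+c)^{1-T}\le2\exp(-cT/2)$ and $T^8\exp(-cT/4)\le(32/c)^8$. Since $(m+n)/(c\sigma)\ge2$, a sufficiently large absolute $C_2$ ensures that, for all $T\ge T_0$,

$$T\ge1/c,\qquad \frac{\sqrt{m+n}}{\delta_j}(1+c)^{1-T}\le\frac12 .\tag{7}$$

Call a window *successful* if the phase ends before or during it, or if the sum of $\lambda(y_j)^2$ over the window is at least $\beta/T^3$. We claim that each window is successful with conditional probability at least $1/2$, given the past.

If $\lambda(y_j)\ge c^2$ at each of the first $T$ iterates of the window, the sum is at least $Tc^4\ge T^{-3}$. Otherwise, unless the phase has ended, consider the first of these iterates with $\lambda(y_j)<c^2$. Its index is a stopping time, and $\nu(y_j)\ge c$ by (6). Until the phase ends, the next $T$ iterations are those of Lemma 2.3 with $\bar x=y_j$, and they lie within the window. The claim follows from that lemma and (7).

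The number of successful windows therefore dominates a binomial variable with parameters $N$ and $1/2$. By Hoeffding's inequality, it is less than $N/4$ with probability at most $\exp(-N/8)\le\exp(-T^3)$. If at least $N/4$ windows are successful, the phase has ended by Proposition 3.1, since $(N/4)\beta/T^3=3$. □

**Theorem 4.2** *Suppose that $c>0$ and $0<\varepsilon<\|F(x_0)\|\le\bar\rho/2$. The expected number of iterations until $\|F(x_k)\|\le\varepsilon$ is at most*

$$C\,c^{-4}\log^4\!\Big(\frac{m+n}{c\sigma}\Big)\Big\lceil\log_2\frac{\|F(x_0)\|}{\varepsilon}\Big\rceil .$$

*With probability one, Algorithm 1 either stops at a solution or converges r-linearly to one.*

*Proof* By Proposition 4.1, the phase lengths can be dominated by independent, identically distributed variables whose mean is at most

$$C_1T_0^4+\sum_{T\ge T_0}C_1(T+1)^4\exp(-T^3)\le CT_0^4 .$$

At most $\lceil\log_2(\|F(x_0)\|/\varepsilon)\rceil$ phases are needed, which proves the first claim.

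Suppose that the algorithm does not stop. By the strong law of large numbers, almost surely at least $k/(2CT_0^4)$ phases are completed in the first $k$ iterations, for all large $k$. By Proposition 3.1, the residuals and the step lengths then tend to zero r-linearly. Hence $(x_k)$ converges r-linearly to a point of $X^*$. □

The perturbations switch themselves off where the classical local theory applies.

**Proposition 4.3** *Suppose that $x_k\to x^*\in X^*$, and that $a\operatorname{dist}(x,X^*)\le\|F(x)\|$ near $x^*$ for some $a>0$. Then $w_k=0$ for all large $k$, and the convergence is q-quadratic.*

*Proof* For $x$ near $x^*$, let $x+v$ be a nearest solution, so that $\|v\|\le\rho/a$. By (4),

$$(1-\lambda(x)^2)\rho^2\le\tfrac{L^2}4\|v\|^4+\gamma\rho\|v\|^2=\mathcal O(\rho^3).$$

By Lemma 2.1, the unperturbed step halves the residual near $x^*$. So every sufficiently late phase consists of one unperturbed step.

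The iteration is then Algorithm 1 of [14] with, in the notation used there, $\mu_k=\mu_k^+$ and $L_0=\delta=4\gamma/(2+\sqrt5)\ge L$. Indeed, by [14, Proposition 3.1], that algorithm takes full steps and keeps $L_k$ constant. By [14, Theorem 5.6], it converges q-quadratically once it is close enough to a solution with a local error bound. □

## 5 The distance to spurious minimizers

We now compare $c$ with two quantities that do not involve the LM step.

**Definition 5.1** A *trapping perturbation* is a $\mathcal C^2$ map $g:\mathbb R^n\to\mathbb R^m$ such that

- $g=0$ and $Jg=0$ on $X^*$, and
- $\|F+g\|$ has a local minimizer $x\in\Omega$ with $F(x)+g(x)\ne0$.

The *distance to spurious minimizers* is

$$\eta=\min\Big\{1,\ \inf_g\ \sup_y\frac{\|g''(y)\|}{\gamma}\Big\},$$

where $g$ ranges over the trapping perturbations. We also let $\kappa$ be the smallest number in $[1,\infty]$ such that

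$$\gamma\operatorname{dist}\big(x,\{y\mid\|F(y)\|\le\alpha\}\big)^2\le\kappa\big(\|F(x)\|-\alpha\big)\quad\text{for all }x\in\Omega,\ 0\le\alpha<\|F(x)\|.\tag{8}$$

**Proposition 5.2** *We have $1/(22c)\le\kappa\le Cc^{-4}$.*

*Proof* For the first inequality, assume that $\kappa<\infty$ and put $a=1/(22\kappa)$. Suppose that $\lambda(x)<a^2$ and $\nu(x)<a$ at some $x\in\Omega$, and use normalized coordinates at $x$. Let $t=a^2/\kappa$. By (8), there is a point $y=x(z)$ with

$$\|G(z)\|\le1-t,\qquad\gamma\|y-x\|^2/\rho\le a^2 .$$

The linearization error of $F$ is at most $\frac L2\|y-x\|^2$, so $\|G(0)+G'(0)z\|\le1+a^2/2$. Expanding the square gives

$$\|G'(0)z\|^2\le a^2+a^4/4+2a^2\|z\|.$$

Since $\|z\|^2=\|G'(0)z\|^2+\gamma\|y-x\|^2/\rho$, we obtain $\|z\|^2\le3a^2+2a^2\|z\|$. Hence $\|z\|\le2a<1/10$. Taylor's formula and Lemma 2.2 give

$$\phi(z)-\phi(0)\ge-a^2\|z\|-\tfrac a2\|z\|^2-\tfrac56\|z\|^3>-11a^3 .$$

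But $\phi(z)-\phi(0)\le-t/2=-11a^3$. This contradiction shows that $c\ge a$.

For the second inequality, assume that $c>0$ and put $a=\min\{c,1/10\}$. Fix $x\in\Omega$. We define a number $t_x$ and, for each $0<t\le t_x$, a vector $z$.

- If $\nu(x)\ge a$, let $t_x=a^3/75$. Take $z$ of norm $\sqrt{3t/a}\le a/5$ along a lowest eigenvector of $\hat H$, with $\langle\nabla\phi(0),z\rangle\le0$.
- Otherwise $\lambda(x)\ge a^2$. Let $t_x=a^4/100$, and take $z$ of norm $2t/a^2\le a^2/50$ along $-\nabla\phi(0)$.

In both cases Taylor's formula gives $\phi(z)\le\phi(0)-t$. Thus $y=x(z)$ satisfies

$$\|F(y)\|\le(1-t)\rho,\qquad\|y-x\|\le15a^{-2}\sqrt{t\,t_x\,\rho/\gamma}.\tag{9}$$

Given $\alpha$, repeat this move with $t=\min\{t_x,1-\alpha/\rho\}$ until the residual is at most $\alpha$. Since $1-\sqrt{1-t}\ge t/2$, a move with $t=t_x$ has length at most

$$30a^{-2}\gamma^{-1/2}\Big(\sqrt\rho-\sqrt{\max\{\|F(y)\|,\alpha\}}\Big).$$

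These bounds telescope. A move with $t<t_x$ is the last one, and its length is at most $15a^{-2}\sqrt{(\rho-\alpha)/\gamma}$. If $\rho_0$ is the initial residual, the total length is therefore at most $45a^{-2}\sqrt{(\rho_0-\alpha)/\gamma}$.

If the process does not stop, the residuals tend to zero because $t_x\ge a^4/100$, and the points converge to a solution. In either case (8) holds with $\kappa=2025a^{-4}$. □

**Proposition 5.3** *We have $c^6/C\le\eta\le Cc$.*

*Proof* For the upper bound we may assume that $c<1/10$. Take $a\in(c,1/10]$ and $x\in\Omega$ with $\lambda=\lambda(x)<a^2$ and $\nu(x)<a$. We shall turn $x$ into a strict spurious minimizer.

Let $r=\frac12\sqrt{\rho/\gamma}$. If $\|v\|\le r$, then (4) gives $\|F(x)+Jv\|^2\ge(3/4-\lambda^2)\rho^2$, while the linearization error is at most $\rho/8$. Hence the closed ball of radius $r$ about $x$ does not meet $X^*$. Put

$$f=F(x)+Js,\qquad u=f/\|f\|,\qquad b=-J^Tu .$$

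From $J^Tf=-\gamma\rho s$ and (3),

$$\|Js\|\le\lambda\rho,\qquad\|f\|\ge(1-\lambda)\rho,\qquad\|b\|\le2\lambda\sqrt{\gamma\rho}.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

$$g(x+v)=\chi(\|v\|^2/r^2)\Big[Js+\big(\langle b,v\rangle+2a\gamma\|v\|^2\big)u\Big].$$

This map vanishes near $X^*$, and

$$\|g''\|\le C\big(\lambda\rho/r^2+\|b\|/r+a\gamma\big)\le Ca\gamma .$$

At $x$, the map $F+g$ has value $f\ne0$ and Jacobian $(I-uu^T)J$. So $x$ is stationary for $\frac12\|F+g\|^2$.

To examine the Hessian, note that $J^TJ\preceq H+\gamma\rho I$. Together with $H+aB\succeq0$, this gives $H\succeq-2a\gamma\rho I$. For a unit vector $v$, the second derivative of $\frac12\|F+g\|^2$ at $x$ along $v$ is therefore

$$v^THv-\langle b,v\rangle^2+\langle Js,F''(x)[v,v]\rangle+4a\gamma\|f\|\ \ge\ \gamma\rho\big(-2a-4\lambda^2-\lambda+4a(1-\lambda)\big)>0 .$$

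Thus $g$ is a trapping perturbation and $\eta\le Ca$. Now let $a\downarrow c$.

For the lower bound we may assume that $c>0$, so that $\kappa<\infty$. Let $g$ vanish to first order on $X^*$ and satisfy $\|g''\|\le\theta\gamma$, where $\theta\kappa<c^2/6$. For $x\in\Omega$, inequality (8) with $\alpha=0$ gives

$$\|g(x)\|\le\tfrac12\theta\kappa\rho,\qquad\|Jg(x)\|\le\theta\sqrt{\kappa\gamma\rho}.$$

In normalized coordinates at $x$, the map $g(x(z))/\rho$ and its first two derivatives thus have norm at most $\theta\kappa$ at $z=0$. By item 1 of Lemma 2.2, adding this map to $G$ changes $\nabla\phi(0)$ by at most $3\theta\kappa<c^2$ and $\nabla^2\phi(0)$ by at most $6\theta\kappa<c$.

By (6), the point $x$ then violates the first- or second-order necessary condition for minimizing $\|F+g\|^2$. So $g$ is not trapping, and $\eta\ge c^2/(6\kappa)$. Proposition 5.2 completes the proof. □

We can now state the main result.

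**Theorem 5.4** *Let $F''$ be bounded and Lipschitz continuous, and let $\gamma$ and $\bar\rho$ satisfy (2).*

1. *The conditions $\eta>0$, $\kappa<\infty$ and $c>0$ are equivalent.*
2. *If they hold and $0<\varepsilon<\|F(x_0)\|\le\bar\rho/2$, the expected number of iterations of Algorithm 1 until $\|F(x_k)\|\le\varepsilon$ is bounded by (1). With probability one, the algorithm stops at a solution or converges r-linearly to one. The convergence is q-quadratic if the local error bound holds at the limit.*
3. *For every $\sigma\in(0,1]$ there is $x_0\in\Omega$ from which every run of Algorithm 1 needs at least $C^{-1}\min\{\eta^{-1/6},\sigma^{-1/2}\}$ iterations to halve the residual.*

*Proof* Item 1 follows from Propositions 5.2 and 5.3. Item 2 follows from Theorem 4.2, Proposition 4.3 and $c\ge\eta/C$.

For item 3, let $a=2\max\{c,\sqrt\sigma\}$. By Proposition 5.3, $\min\{\eta^{-1/6},\sigma^{-1/2}\}\le C/a$. If $a>1/10$, the claim holds because at least one iteration is needed. Otherwise, choose $x_0\in\Omega$ with $\lambda(x_0)<a^2$ and $\nu(x_0)<a$, and apply Lemma 2.4. □

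For a quadratic system with $\bar\rho=\infty$, items 2 and 3 refer to the same starting points and give an exact alternative. As $\sigma\to0$, the worst expected time to halve the residual is $\mathcal O(\log^4(1/\sigma))$ if $\eta>0$, and at least of order $\sigma^{-1/2}$ if $\eta=0$.

*Remark 5.5* The following systems satisfy the equivalent conditions.

(i) Suppose that $\bar\rho<\infty$ and that, for some $a>0$, $\|JF(x)^Tu\|\ge a\|u\|$ for all $u$ and all $x\in\Omega$. Then $\lambda(x)^2\ge a^2/(a^2+\gamma\bar\rho)$, so $c^{-4}\le1+\gamma\bar\rho/a^2$. This is the regular case treated in [18].

(ii) Suppose that $\sum_iu_i\nabla^2F_i(x)$ has $m+1$ eigenvalues at most $-a<0$ for every unit vector $u$ and every $x\in\Omega$. This is a uniform version of the index condition for openness in [1, Chap. 20]. The span of the corresponding eigenvectors meets $\ker JF(x)$ nontrivially, so $c\ge a/\gamma$, whatever the Jacobian is.

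(iii) Let $F(x)=A(x\circ x)-b$, where $\circ$ is the entrywise product and $\{y\ge0\mid Ay=b\}$ is nonempty. By Hoffman's bound [9], there is $h$ such that for every $x$ some feasible $y$ satisfies $\|x\circ x-y\|_1\le h\|F(x)\|$. For $t\in(0,1]$, choose $x'$ with the signs of $x$ and with $x'\circ x'=(1-t)x\circ x+ty$. Then $F(x')=(1-t)F(x)$ and $\|x'-x\|^2\le th\|F(x)\|$. Hence $\kappa\le\max\{1,\gamma h\}$, with no constraint qualification.

(iv) For $F(x)=x^2$ on $\mathbb R$, we have $\lambda(x)^2=4/(4+\gamma)$. Lemma 2.1 gives $|x_{k+1}-x_k|\le\frac9{16}|x_k|$, so the linear rate in item 2 cannot be replaced by a superlinear one.

## 6 Low-rank recovery

In this section $\|\cdot\|$ is the Frobenius norm for matrices. Let $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^m$ be linear, and let $M$ be positive semidefinite of rank at most $r$, where $1\le r\le p<d$. To recover $M$ from $\mathcal AM$, one solves

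$$F(U)=\mathcal A(UU^T-M)=0,\qquad U\in\mathbb R^{d\times p}.\tag{10}$$

This system is quadratic, with

$$JF(U)Y=\mathcal A(UY^T+YU^T),\qquad F''[Y,Y]=2\mathcal A(YY^T),$$

and we take $\bar\rho=\infty$. If $\operatorname{rank}M<p$ and $M$ is determined by its measurements, the local error bound fails at every solution.

Known landscape theorems apply only to systems of the form (10), so they do not cover the perturbations of Definition 5.1. The next result shows that it suffices to perturb $\mathcal A$. A *second-order point* is a point with zero gradient and positive semidefinite Hessian.

**Theorem 6.1** *Let $0<\zeta\le1$ and $\gamma=3$. Assume that*

1. *$\zeta\|X\|\le\|\mathcal AX\|\le\|X\|$ whenever $\operatorname{rank}X\le2p$;*
2. *for every linear $\mathcal A'$ with $\|(\mathcal A'-\mathcal A)X\|\le\zeta\|X\|$ on matrices of rank at most $2p$, all second-order points of $U\mapsto\|\mathcal A'(UU^T-M)\|^2$ have zero residual.*

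*Then $c\ge\zeta^8/(60^3p^{3/2})$.*

*Proof* Condition (2) holds with $L=2$. Put $\tau=\zeta^2/(60\sqrt p)$ and $a=\tau^3\zeta^2$. Suppose that $\lambda(U)<a^2$ and $\nu(U)<a$ at some $U$. The scaling $(U,M)\mapsto(tU,t^2M)$ preserves $\lambda$, $\nu$ and the assumptions, so we may suppose that $\bar F=F(U)$ has norm $1$. We shall construct an operator $\mathcal A'$ that violates assumption 2.

Split the singular value decomposition as $U=U_1+U_2$, where $U_1$ carries the singular values that are at least $\tau$. Let $P$ be the orthogonal projection onto the range of $U_1$, let $P^\perp=I-P$, and let $U_1^+$ be the pseudoinverse. Define

$$\mathcal T=\{Z=Z^T\mid P^\perp ZP^\perp=0\}.$$

The elements of $\mathcal T$ have rank at most $2p$.

We first use the bound on $\lambda$. For $Z\in\mathcal T$, the matrix $Y=(I-P/2)Z(U_1^+)^T$ satisfies $UY^T+YU^T=Z$ and $\|Y\|\le\|Z\|/\tau$. Therefore

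$$|\langle\bar F,\mathcal AZ\rangle|\le\lambda(U)\|Y\|_U\le\frac{2a^2}{\tau}\|Z\|\le\frac a2\|Z\|\qquad(Z\in\mathcal T).\tag{11}$$

Next we use the bound on $\nu$. Given any $Y\in\mathbb R^{d\times p}$, put

$$Z=U_1Y^T+YU_1^T\in\mathcal T,\qquad N=P^\perp Y,\qquad\tilde Y=N+\tfrac12PZ(U_1^+)^T .$$

Then $U_1\tilde Y^T+\tilde YU_1^T=Z$ and $\tilde YU_2^T=NU_2^T$. Consequently,

$$\|JF(U)\tilde Y\|\le\|\mathcal AZ\|+2\tau\|N\|,\qquad\|\tilde Y\|^2\le\|N\|^2+\frac{\|\mathcal AZ\|^2}{4\tau^2\zeta^2}.$$

Moreover, $\tilde Y\tilde Y^T-NN^T$ is the orthogonal projection of $\tilde Y\tilde Y^T$ onto $\mathcal T$, so its norm is at most $\|\tilde Y\|^2$. Apply $H+aB\succeq0$ to $\tilde Y$, and use (11) and $\tau\le1/60$:

$$\begin{aligned}0&\le(1+a)\big(\|\mathcal AZ\|+2\tau\|N\|\big)^2+2\langle\bar F,\mathcal A(NN^T)\rangle+4a\|\tilde Y\|^2\\&\le(1+4\tau)\|\mathcal AZ\|^2+2\langle\bar F,\mathcal A(NN^T)\rangle+4\tau\|N\|^2 .\end{aligned}$$

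Define a linear functional on symmetric matrices by

$$\ell(X)=\langle\bar F,\mathcal A(P^\perp XP^\perp)\rangle+2\tau\operatorname{tr}(P^\perp XP^\perp).$$

It vanishes on $\mathcal T$, and we have just shown that

$$(1+4\tau)\|\mathcal A(U_1Y^T+YU_1^T)\|^2+2\ell(YY^T)\ge0\qquad\text{for all }Y.\tag{12}$$

Let $E=U_1U_1^T-M$ and $f=\mathcal AE=\bar F-\mathcal A(U_2U_2^T)$. Then $\|f-\bar F\|\le\sqrt p\,\tau^2$, so $\|f\|\ge1/2$. For symmetric $X$ of rank at most $2p$, (11) gives

$$|\ell(X)-\langle f,\mathcal AX\rangle|\le\Big(\frac a2+\sqrt p\,\tau^2+2\tau\sqrt{2p}\Big)\|X\|\le\frac{\zeta^2}{20}\|X\|.\tag{13}$$

Now let $\omega=1-\zeta/4$, write $X^s=(X+X^T)/2$, and define

$$\mathcal A'X=\mathcal AX+\frac{\omega\,\ell(X^s)-\langle f,\mathcal AX^s\rangle}{\|f\|^2}\,f .$$

For symmetric $X$ of rank at most $2p$, (13) gives

$$\|(\mathcal A'-\mathcal A)X\|\le(\zeta^2/10+\zeta/4)\|X\|\le\tfrac\zeta2\|X\|.$$

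For a general $X$ of rank at most $2p$, the matrix $X^s$ is a sum of two such symmetric matrices, each of norm at most $\|X\|$. Thus assumption 2 applies to $\mathcal A'$.

By construction, $\mathcal A'E=tf$ with $t=\omega\ell(E)/\|f\|^2$. From (13) and $\|E\|\le\|f\|/\zeta$ we get $|t/\omega-1|\le\zeta/10$. In particular, $t>0$. For every symmetric $X$,

$$\langle\mathcal A'E,\mathcal A'X\rangle=t\omega\,\ell(X).$$

Since $\ell$ vanishes on $\mathcal T$, the point $U_1$ is stationary for $\psi(V)=\frac12\|\mathcal A'(VV^T-M)\|^2$.

For $Z\in\mathcal T$, the vector $\mathcal A'Z$ is the component of $\mathcal AZ$ orthogonal to $f$. So (13) and assumption 1 give $\|\mathcal A'Z\|^2\ge(1-\zeta^2/100)\|\mathcal AZ\|^2$. On the other hand,

$$t\omega(1+4\tau)\le(1-\zeta/4)^2(1+\zeta/10)(1+\zeta/15)\le1-\zeta^2/100 .$$

With $Z=U_1Y^T+YU_1^T$, inequality (12) now yields

$$\psi''(U_1)[Y,Y]=\|\mathcal A'Z\|^2+2t\omega\,\ell(YY^T)\ge0 .$$

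Hence $U_1$ is a second-order point of $\psi$ with residual $tf\ne0$, contradicting assumption 2. It follows that $c\ge a$. □

Recall that $\mathcal A$ has the restricted isometry property $\mathrm{RIP}(\delta,k)$ if

$$(1-\delta)\|X\|^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|^2\qquad\text{whenever }\operatorname{rank}X\le k .$$

Zhang [26] proved that if $\mathcal A$ has $\mathrm{RIP}(\delta,k)$ with $k\ge p+r$ and

$$\delta<\delta_*:=\frac1{1+\sqrt{r/p}},$$

then every second-order point of $\|\mathcal A(UU^T-M)\|^2$ satisfies $UU^T=M$. Note that $\delta_*\ge1/2$. For $r=p$ the threshold $1/2$ is sharp [26,27]. The idea of adapting the operator to a prescribed point, used above, also appears in [27].

**Corollary 6.2** *Let $\mathcal A$ have $\mathrm{RIP}(\delta,2p)$ with $\delta<\delta_*$, and put $\zeta=(\delta_*-\delta)/7$. Apply Algorithm 1 to (10) with $\gamma=3\sqrt2$, $\sigma=1$ and any $U_0$. For $0<\varepsilon<\|F(U_0)\|$, the expected number of iterations until $\|F(U_k)\|\le\varepsilon$ is at most*

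$$C\,p^6\zeta^{-32}\log^4\!\Big(\frac{m+dp}{\zeta}\Big)\Big\lceil\log_2\frac{\|F(U_0)\|}{\varepsilon}\Big\rceil .$$

*At that iterate, $\|U_kU_k^T-M\|\le\varepsilon/\sqrt{1-\delta}$.*

*Proof* Dividing both $\mathcal A$ and $\gamma$ by $\sqrt2$ changes neither the iterates nor $c$. The operator $\mathcal A/\sqrt2$ satisfies assumption 1 of Theorem 6.1, because $(1-\delta)/2\ge7\zeta/2\ge\zeta^2$.

If $\mathcal A'$ is within $\zeta$ of $\mathcal A/\sqrt2$ in the sense of assumption 2, then $\sqrt2\mathcal A'$ has $\mathrm{RIP}(\delta+6\zeta,2p)$. Since $\delta+6\zeta<\delta_*$, Zhang's theorem gives assumption 2. Theorems 6.1 and 4.2 yield the iteration bound, and the restricted isometry property gives the last claim. □

The factor that multiplies $\lceil\log_2(\|F(U_0)\|/\varepsilon)\rceil$ depends neither on $U_0$ nor on the eigenvalues of $M$. Rates free of the condition number were already known for methods designed for this problem that work on the full matrix, such as singular value projection [11]. Here such a rate is attained by a general-purpose least-squares method on the factored system.

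*Remark 6.3* The exponents improve for smaller $\delta$. If $\delta<1/5$ in Corollary 6.2, then

$$c\ge\frac{1-5\delta}{30\sqrt p},$$

so Theorem 4.2 gives a factor $p^2$ in place of $p^6$. To see this, normalize $\|F(U)\|=1$. Let $U_*\in\mathbb R^{d\times p}$ be a factor of $M$ nearest to $U$, and put $\Delta=U-U_*$ and $q=\mathcal A(\Delta\Delta^T)$. By [8, Lemma 6], $\|\Delta\Delta^T\|^2\le2\|UU^T-M\|^2$. Hence $\|q\|^2\le3-(1-5\delta)$.

Since $JF(U)\Delta=F(U)+q$ and $\|\Delta\|^2\le\sqrt p\,\|\Delta\Delta^T\|$, we have $\|\Delta\|_U^2\le15\sqrt p$. As in [8],

$$\langle\Delta,H\Delta\rangle=\|q\|^2-3+4\langle F(U),JF(U)\Delta\rangle\le-(1-5\delta)+4\lambda(U)\|\Delta\|_U .$$

So either $\lambda(U)\ge(1-5\delta)/(8\|\Delta\|_U)$ or $\nu(U)\ge(1-5\delta)/(2\|\Delta\|_U^2)$, and both imply the bound.

## 7 Final remarks

The rule $\mu=\gamma\|F(x)\|$ was derived in [14] to make the full LM step acceptable. It also makes the iteration uniformly smooth in its own metric, at every residual level. With small random perturbations, this gives global linear convergence on level sets where spurious minimizers are stably absent, and it preserves quadratic convergence under the local error bound.

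The results concern zero-residual problems and assume that a valid $\gamma$ is known. They require a Lipschitz second derivative, which is more than [14] assumes. The constants are large, no numerical experiments are reported, and the exponents $4$ and $1/6$ in Theorem 5.4 do not match. Closing this gap and estimating $\gamma$ adaptively remain open.
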